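# Images of moderate tangent cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Penot's theorem on the images of moderate (Michel–Penot) tangent cones under a Hadamard differentiable map that sends one set into another and is directionally compatible with the two sets. The proof reduces the theorem to a remark on translations and linear maps. It also shows that the compatibility assumption is only needed up to closure.

**Keywords.** Directional compatibility; Hadamard derivative; Moderate tangent cone.

**2020 Mathematics Subject Classification.** 49J50, 49J52.

## 1. Introduction

The moderate tangent cone of Michel and Penot [5], [6] is a directional relative of the cone of Clarke [2]. Like the latter, it need not grow when the set grows, so some assumption is required to transport it by a differentiable map. A rule for directionally open maps is given in [7, Prop. 5.71]. Penot extended it in [8, Thm 3.12] to directionally compatible maps. We regard this as the main theorem of [8], and our purpose is to simplify its proof.

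The only earlier proof we know is the one in [8]. It takes a sequence in the target set, lifts its limiting direction, perturbs a sequence in the source set, and compares the expansions of the map at two moving points in order to correct the first sequence. This construction can be avoided. Once the scales are fixed, a moderate tangent vector is just a translation that sends the nonzero limiting directions to limiting directions. Compatibility means that the derivative maps the limiting directions of the first set *onto* those of the second. The theorem then follows from the additivity of the derivative.

The ingredients have a history. Convex cones extracted from tangent cones are studied in [4] and [9]. The closest statement to our Lemma 2.2 is [8, Prop. 3.3] (see also [7, p. 395]), which bounds the moderate cone by sets of translations and identifies it for tangentable sets. The change of variables we use appears in the proof of [8, Prop. 4.9], and the sets of limiting directions are also taken from [8]. Our contribution is to treat one sequence of scales at a time, which gives an exact description for every set, and to deduce the theorem from that description. No result of these papers is used in the proofs.

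The proof occupies Sections 2 and 3. Section 4 is not needed for it and explains why we do not reprove the other two theorems of [8]: as printed, they admit counterexamples.

Throughout, $X$ and $Y$ are real normed spaces, $A^\intercal$ is the transpose of a continuous linear map $A$, and $S_+$ is the set of sequences $s=(t_n)$ of positive numbers with limit $0$.

## 2. Sequences versus translations

Let $a\in E\subset X$. For $s=(t_n)\in S_+$, the set of limiting directions of $E$ at $a$ along $s$ is

$$E_s:=\{u\in X:\ \exists (u_n)\to u,\ \ a+t_nu_n\in E\ \ \forall n\}.$$

It is denoted by $T(E,a,s)$ in [8], and it contains $0$. We recall [8, Def. 3.2].

**Definition 2.1.** A vector $v$ belongs to the *moderate tangent cone* $T^M(E,a)$ if, whenever $(t_n)\in S_+$, $(u_n)\to u\neq0$ and $a+t_nu_n\in E$ for all $n$, there is a sequence $(v_n)\to v$ with $a+t_nu_n+t_nv_n\in E$ for all $n$. The *moderate normal cone* is

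$$N_M(E,a):=\{x^*\in X^*:\ \langle x^*,v\rangle\le0\ \ \forall v\in T^M(E,a)\}.$$

The requirement on $(v_n)$ depends on $(u_n)$ only through its limit.

**Lemma 2.2.** *One has $v\in T^M(E,a)$ if and only if*

$$v+(E_s\setminus\{0\})\subset E_s\qquad\forall s\in S_+.$$

*Proof.* For a given $s$, the limits $u$ occurring in Definition 2.1 are the elements of $E_s\setminus\{0\}$. Taking $u_n+v_n$ as the unknown in place of $v_n$, we see that the required sequence exists exactly when $u+v\in E_s$. □

## 3. Images of tangent cones and normal cones

A map $g:X\to Y$ is *directionally* (or *Hadamard*) *differentiable* at $a$ if there is a continuous linear map $A=g'(a)$ such that

$$t_n^{-1}\big(g(a+t_nu_n)-g(a)\big)\to Au$$

whenever $(t_n)\in S_+$ and $(u_n)\to u\ne0$.

Let $b:=g(a)\in F\subset Y$, and let $F_s$ be the set of limiting directions of $F$ at $b$. Following [8], we call $g$ *directionally compatible with $E$ and $F$* at $a$ if $F_s\subset A(E_s)$ for all $s\in S_+$.

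**Theorem 3.1.** ([8, Thm 3.12]) *Let $E\subset X$, $F\subset Y$, $a\in E$, and let $g:X\to Y$ satisfy $g(E)\subset F$. Suppose $g$ is directionally differentiable at $a$ and directionally compatible with $E$ and $F$ at $a$. Then, with $A:=g'(a)$ and $b:=g(a)$,*

$$A(T^M(E,a))\subset T^M(F,b),\qquad A^\intercal(N_M(F,b))\subset N_M(E,a).$$

*Proof.* Fix $s=(t_n)\in S_+$. If $(u_n)\to u\neq0$ and $a+t_nu_n\in E$, then $g(a+t_nu_n)\in F$, so the definition of $A$ gives $Au\in F_s$. Since also $0\in F_s$, we have $A(E_s)\subset F_s$. By compatibility, $A(E_s)=F_s$.

Hence, for $v\in T^M(E,a)$, Lemma 2.2 gives

$$Av+(F_s\setminus\{0\})\subset A\big(v+(E_s\setminus\{0\})\big)\subset A(E_s)=F_s.$$

As $s$ is arbitrary, $Av\in T^M(F,b)$ by the same lemma.

Finally, for $y^*\in N_M(F,b)$ and $v\in T^M(E,a)$, one has $\langle A^\intercal y^*,v\rangle=\langle y^*,Av\rangle\le0$. □

**Remark.** Some arguments in [8] admit $u=0$ in Definition 2.1. For that variant, Lemma 2.2, Theorem 3.1 and their proofs remain valid after deleting "$\setminus\{0\}$" everywhere.

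The proof is complete at this point. We add two complements given by the same method. The first one determines which vectors are sent into $T^M(F,b)$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, a vector $v\in X$ satisfies $Av\in T^M(F,b)$ if and only if*

$$v+(E_s\setminus\ker A)\subset E_s+\ker A\qquad\forall s\in S_+.$$

*In particular, if $A$ is also injective, then $T^M(E,a)=A^{-1}(T^M(F,b))$.*

*Proof.* From $F_s=A(E_s)$ we get $F_s\setminus\{0\}=A(E_s\setminus\ker A)$ and $A^{-1}(F_s)=E_s+\ker A$. It remains to apply Lemma 2.2. □

The second one weakens the compatibility assumption.

**Proposition 3.3.** *Theorem 3.1 remains true when directional compatibility is replaced with the condition $F_s\subset\operatorname{cl}A(E_s)$ for all $s\in S_+$.*

*Proof.* The set $F_s$ is closed, since it is the set of points at which the $1$-Lipschitzian functions $d(\cdot,t_n^{-1}(F-b))$ converge to $0$. As before, $A(E_s)\subset F_s$.

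Let $v\in T^M(E,a)$ and $w\in F_s\setminus\{0\}$. Write $w=\lim_kAu_k$ with $u_k\in E_s$. For large $k$ we have $u_k\neq0$, hence $u_k+v\in E_s$. Thus $w+Av=\lim_kA(u_k+v)\in F_s$, and Lemma 2.2 gives $Av\in T^M(F,b)$. The inclusion for normal cones follows as before. □

**Example.** Let $E=F=X=Y=\ell^2$, and let $g$ be a continuous linear map whose range is dense but is not the whole space. Then the condition of Proposition 3.3 holds, while compatibility fails.

## 4. Two examples concerning subdifferentials

Recall that $\partial_Mf(x)$ is the set of $x^*$ such that $(x^*,-1)\in N_M(\operatorname{epi}f,(x,f(x)))$. According to [8, Thm 4.8], if $f$ is finite and continuous on $[x,x+z]$, then $f(x+z)-f(x)=\langle y^*,z\rangle$ for some $y\in[x,x+z]$ and some $y^*\in\partial_Mf(y)$. Continuity does not suffice for this conclusion.

**Example 4.1.** Let $f(y):=-\sqrt{|y|}$ on $\mathbb R$ and $E:=\operatorname{epi}f$. Since $f(-1)=f(1)$, the statement would give $0\in\partial_Mf(y)$ for some $y\in[-1,1]$.

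At $(y,f(y))$ with $y\neq0$, every $E_s$ is the half-plane $\{(u,r):r\ge f'(y)u\}$. By Lemma 2.2, so is the moderate tangent cone. Hence $\partial_Mf(y)=\{f'(y)\}$, and $f'(y)\neq0$.

At $(0,0)$, every $(u,r)$ with $u\ne0$ belongs to $E_s$, because $t_nr\ge-\sqrt{t_n|u|}$ for large $n$. Being closed, $E_s$ is $\mathbb R^2$. The moderate tangent cone is then $\mathbb R^2$, so that $\partial_Mf(0)=\varnothing$. □

We turn to the directionally limiting subdifferential of [8, Section 6]. A functional $z^*$ is an *$\varepsilon$-normal* to a set $E$ at $e\in E$ if

$$\limsup_{e'\to e,\ e'\in E\setminus\{e\}}\frac{\langle z^*,e'-e\rangle}{\|e'-e\|}\le\varepsilon .$$

One writes $x^*\in\partial_{dirL}\varphi(x)$ if $(x^*,-1)$ is a weak\* limit of $\varepsilon_n$-normals to $\operatorname{epi}\varphi$ at points $(x_n,r_n)\in\operatorname{epi}\varphi$, where $(\varepsilon_n)\to0_+$ and, for some $(t_n)\in S_+$,

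$$t_n^{-1}(x_n-x,\ r_n-\varphi(x))\to(u,\rho)\neq(0,0).$$

The sum rule [8, Thm 6.5] asserts that, in an Asplund space,

$$\partial_{dirL}(f+g)(x)\subset\partial_{dirL}f(x)+\partial_{dirL}g(x)$$

when $f$ is lower semicontinuous and $g$ is Lipschitzian on a conical neighborhood of each nonzero direction at $x$. The definition allows $u=0$, and such vertical directions can make the rule fail even for a globally Lipschitzian $g$.

**Example 4.2.** Let $X=\ell^2$, with orthonormal basis $(e_k)_{k\ge0}$, and give $X\times\mathbb R$ its Hilbert norm. For $k\geq1$, let $B_k$ be the open ball with center $4^{-k}e_k$ and radius $4^{-k-1}$. These balls have disjoint closures. Their union $U$ satisfies $\operatorname{cl}U=\{0\}\cup\bigcup_k\operatorname{cl}B_k$. Set

$$f:=2^{-k}\ \text{ on }B_k,\qquad f:=0\ \text{ on }X\setminus U,\qquad g:=d(\cdot,X\setminus U).$$

Then $f$ is lower semicontinuous, $g$ is $1$-Lipschitzian, and $0\le g\le\|\cdot\|$.

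First, if $(t_n)\in S_+$ and $(u_n)\to u\neq0$, then $t_nu_n\notin\operatorname{cl}U$ for large $n$. Otherwise, along a subsequence, $t_nu_n\in\operatorname{cl}B_{k(n)}$ with $k(n)\to\infty$. This gives $\langle u_n,e_{k(n)}\rangle\ge\frac35\|u_n\|$, which is impossible since the left side tends to $0$.

Next, let $\varphi$ be $f$ or $g$, and let $x^*\in\partial_{dirL}\varphi(0)$. Take $(x_n,r_n)$ and $(u,\rho)$ as in the definition, with $\varepsilon_n$-normals $(x_n^*,-\lambda_n)$. If $r_n>\varphi(x_n)$, a small downward displacement shows that $\lambda_n\le\varepsilon_n$. Since $\lambda_n\to1$, we have $r_n=\varphi(x_n)$ for large $n$.

We claim that $\varphi$ is constant near $x_n$ for large $n$. If $u\ne0$, this follows from the first observation. If $u=0$, then $\rho\ne0$. That is impossible for $\varphi=g$, as $0\le g\le\|\cdot\|$. For $\varphi=f$, it forces $x_n\in U$, where $f$ is locally constant. The claim follows, and horizontal displacements give $\|x_n^*\|\le\varepsilon_n$. Thus

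$$\partial_{dirL}f(0)+\partial_{dirL}g(0)\subset\{0\}.$$

On the other hand, $h:=f+g$ is given on $B_k$ by

$$h(x)=2^{-k}+4^{-k-1}-\|x-4^{-k}e_k\|.$$

At $y_k:=4^{-k}(e_k+e_0/8)\in B_k$ it has Fréchet gradient $-e_0$, so $(-e_0,-1)$ is a $0$-normal to $\operatorname{epi}h$ at $(y_k,h(y_k))$. Since $2^k(y_k,h(y_k))\to(0,1)$, we get $-e_0\in\partial_{dirL}(f+g)(0)$. □

The argument given for [8, Thm 6.5] uses nonzero directions in $X$ rather than in $X\times\mathbb R$. Example 4.2 does not affect the rule for a subdifferential defined in that way, and we claim no simplification of its proof. For such a rule with a locally Lipschitzian summand in an Asplund space, see [3, Thm 2.13]. A finite dimensional calculus is developed in [1].

**Question.** Does the conclusion of [8, Thm 4.8] hold if $f$ is also assumed to be directionally stable, in the sense of [8, Section 4], at every point of the segment? The function of Example 4.1 lacks this property at $0$.
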